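\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ave}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}

\title{Order in Flip-Symmetric Ising Systems Breaks\\ Analyticity in the Replica Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singularities in the replica number $n$, and the complex zeros of $[Z^n]$ behind them, have been proposed as a signature of replica symmetry breaking. We show that order alone produces such singularities. For any random Ising system with spin-flip symmetry and extensive $\log[Z^n]$, at positive temperature, we compare the order parameter $q(n)$ of two coupled replicas with the response $\chi(n)$ to an infinitesimal Gaussian field. The replica symmetric relation $\chi=1-q+nq$ holds for all real $n\ge1$ and fails at every $n<0$ where $q(n)>0$. Hence $q$ and $\chi$ are both analytic on an open interval containing $[0,1]$ if and only if $q$ vanishes there. In an ordered phase that obeys this relation at $n=0$, as the droplet picture predicts, one of them is singular at $n=0$ itself. For the Edwards--Anderson model we also show that a positive stiffness exponent, if it occurs, drives a replica zero to the origin for periodic or for thermal boundary conditions. Three results for Gaussian disorder need no unproved hypothesis. The zero-temperature spin glass on a diamond lattice with more than $256$ branches has a generating function that is singular at the origin. In the random-field Ising model, the curvature of this function jumps at the origin exactly in the ordered phase. In two dimensions at zero temperature, the latter model has a zero-free disc and a real analytic ground-state energy.
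\end{abstract}

\section{Introduction}
The mean-field theory of spin glasses was built with the replica method. The replica symmetric (RS) solution of the Sherrington--Kirkpatrick (SK) model \cite{SK} fails at low temperature. Parisi corrected it by replica symmetry breaking (RSB) \cite{Parisi}, and his formula is now a theorem \cite{Tal06}. The method rests on the generating function
\begin{equation}
g(n)=\lim_{N\to\infty}g_N(n),\qquad g_N(n)=\frac1N\log[Z^n],
\end{equation}
where $[\cdots]$ is the disorder average. One computes $g$ and its responses to external sources at integer $n$ and continues them to $n=0$. This step is unjustified if a singularity lies on the way \cite{HP}.

In mean-field models such singularities are tied to RSB. Kondor found an RSB transition of the SK model at a positive value of $n$ \cite{Kondor}. Variational formulas for $n>0$ were proved in \cite{Tal07}, and their consequences for large deviations are studied in \cite{LFL,CGKLM,Pei}. For the zero-field SK model $g$ is linear on $n<0$ \cite{DFM,Tal07,Chen}, which obstructs continuation through the origin at low temperature. By the argument of Yang and Lee \cite{YL}, a singularity of $g$ attracts complex zeros of $[Z^n]$, called replica zeros (RZs). They were located for a random energy model in \cite{OK}.

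Obuchi, Kabashima and Nishimori \cite{OKN} asked how RZs reflect spin-glass order and RSB in other systems. On some Cayley trees they saw zeros approach the real axis at points unrelated to RSB. On the cubic tree they saw no approach at all. They introduced a generating function with a coupling between replicas as a possibly better probe. With Ohzeki they then computed RZs on hierarchical lattices and proposed them as a tool for deciding whether RSB occurs in finite dimensions \cite{OKNO}. The main alternative to RSB there is the droplet picture \cite{FH}, which is ordered but replica symmetric. One therefore needs to know whether an ordered RS phase can be analytic in $n$.

We prove that it cannot, once the response to a weak field and the replica coupling of \cite{OKN} are both included. The proof applies to any graph and uses only the spin-flip symmetry. It shows that an ordered system violates replica symmetry at every negative $n$ at which it is still ordered. An ordered RS phase therefore sits exactly on a transition point in $n$. We complement this with a bound on the zero-field RZs of the Edwards--Anderson (EA) model in terms of its domain-wall energy. We also give unconditional results on $g$ itself for hierarchical spin glasses and for the random-field Ising model (RFIM). Our main external tool is a Gaussian convexity theorem of W.-K.~Chen \cite{Chen}. We do not prove that the EA model on $\mZ^d$ has an ordered phase.

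Section 2 defines the quantities and explains the convexity argument. Section 3 states the results, sec.~4 discusses their meaning and limits, and sec.~5 summarizes. The proofs of the theorems are in the appendices.

\section{Formulation}
\subsection{Replica zeros}
We consider spins $S\in\{\pm1\}^N$ with a random Hamiltonian $H$ at temperature $T=1/\beta$. To include $T=0$ we follow \cite{OKN} and use the variable $y=\beta n$. Put
\begin{equation}
W=\beta^{-1}\log Z,\qquad \Xi(y)=[e^{yW}],\qquad
\psi_N(y)=\frac1N\log\big[e^{y(W-[W])}\big].
\end{equation}
At $T=0$, $W$ is minus the ground-state energy. The RZs are the zeros of the entire function $\Xi$, counted with multiplicity. The limit $\psi$ of $\psi_N$ is the generating function with its linear term removed.

\subsection{Order parameter and response at finite $n$}\label{sec:def}
In this subsection $0<\beta<\infty$, and we assume
\begin{equation}
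H(-S)=H(S),\qquad \sup_N|g_N(n)|<\infty\quad\text{for every }n\in\mR.
\label{eq:class}
\end{equation}
The zero-field EA, SK and random regular graph models with Gaussian or $\pm J$ couplings are examples. Let $\Ave{\cdots}$ be the thermal average over independent replicas, let $R=N^{-1}\sum_iS_i^1S_i^2$ be their overlap, and write $[\,\cdot\,]_n=[Z^n\,\cdot\,]/[Z^n]$.

We probe the system in two ways. The first is a coupling $F>0$ between two of the $n$ replicas:
\begin{equation}
\widetilde g_N(n,F)=\frac1N\log\big[Z^n\Ave{e^{FNR}}\big],\qquad
q_N(n,F)=\frac{\widetilde g_N(n,F)-g_N(n)}{F}.
\end{equation}
This is the extended generating function of \cite[sec.~4.1]{OKN} with two coupled replicas. The ratio $q_N$ lies in $[0,1]$ and is nondecreasing in $F$.

The second is a weak random field. With independent standard Gaussians $\eta_i$, included in the disorder average, let $Z_s=\sum_Se^{-\beta H+\sqrt s\,\eta\cdot S}$ and
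\begin{equation}
g_N(n,s)=\frac1N\log[Z_s^n],\qquad
\chi_N(n,s)=\frac{2}{ns}\big(g_N(n,s)-g_N(n)\big).
\end{equation}
At $n=0$, $\chi_N$ is defined by continuity.

We drop the index $N$ in the thermodynamic limit and then remove the sources:
\begin{equation}
q(n)=\lim_{F\downarrow0}q(n,F),\qquad \chi(n)=\liminf_{s\downarrow0}\chi(n,s).
\end{equation}
The system is \emph{ordered} at $n$ if $q(n)>0$. Defining the order parameter by coupled replicas goes back to \cite{EG,PV}.

Gaussian integration by parts gives $\partial_sg_N=\frac n2\{1+(n-1)Q\}$, where $Q$ is the mean overlap in the field under the weight $Z_s^n$. Under the RS ansatz the overlap takes only one value, so that $\chi=1-q+nq$. We measure the failure of this relation by the \emph{anomaly}
\begin{equation}
D(n)=\chi(n)-1+(1-n)q(n).
\end{equation}
Its finite-source version is $D_s(n)=\chi(n,s)-1+(1-n)q(n,\sqrt s)$.

\subsection{Gaussian convexity}
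Let $G$ be a convex Lipschitz function of a standard Gaussian vector. Chen \cite[Theorem~1]{Chen} proved that
\begin{equation}
t\longmapsto t^{-1}\log[e^{tG}]\quad\text{is convex on }\mR,
\label{eq:chen}
\end{equation}
where the value at $t=0$ is $[G]$. Comparison with the tangent at $t=0$ gives
\begin{equation}
\log[e^{tG}]-t[G]-\tfrac12t^2\Var G\
\begin{cases}\ge0&(t\ge0),\\ \le0&(t\le0).\end{cases}
\label{eq:tangent}
\end{equation}
Thus the two signs of the replica number are constrained in opposite directions. When two states compete, these constraints separate.

\begin{lemma}\label{lem:two}
Let $W,W^+,W^-$ be convex Lipschitz functions of a standard Gaussian vector, with $W\ge W^\pm$. Put $\overline W=(W^++W^-)/2$ and $\Delta=(W^+-W^-)/2$. Then for $y\ge0$,
\begin{equation}
N\big(\psi_N(y)-\psi_N(-y)\big)\ge\tfrac12y^2\Var\Delta-2y\,[W-\overline W].
\end{equation}
\end{lemma}
\begin{proof}
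Apply (\ref{eq:tangent}) to $W^+$ and $W^-$ at $t=y$ and average. Then apply it to $\overline W$ at $t=-y$. This gives
\begin{align*}
\log[e^{yW}]&\ge y[\overline W]+\tfrac12y^2(\Var\overline W+\Var\Delta),\\
\log[e^{-yW}]&\le-y[\overline W]+\tfrac12y^2\Var\overline W .
\end{align*}
Take the difference and subtract $2y[W]$.
\end{proof}

\subsection{Remarks}
\subsubsection{Thermodynamic limits}
Under (\ref{eq:class}), the functions $g_N(n,s)$ and $\widetilde g_N(n,F)$ are locally bounded, convex in $n$ and Lipschitz in $s$ and $F$, uniformly in $N$. The function $s\chi_N(0,s)$ is uniformly Lipschitz as well. All of them therefore converge along a common subsequence of sizes, and we fix any such subsequence. For the models on $\mZ^d$ below, $\psi_N$ converges without passing to a subsequence. Indeed, cutting the lattice into independent boxes changes $\log\Xi(y)$, for real $y$, by at most a constant per cut bond.

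\subsubsection{Meaning of the anomaly}
The quantity $\beta D(0)$ is the familiar difference between the equilibrium susceptibility $\beta\chi$ and the single-state susceptibility $\beta(1-q)$ \cite{Somp}. It is positive in Parisi's theory and zero in the droplet picture. In this paper, calling a phase RS means that $D(0)=0$.

\section{Results}
\subsection{Flip-symmetric systems}
\begin{theorem}\label{th:main}
Assume (\ref{eq:class}) and $0<\beta<\infty$. Then
\begin{equation}
D(n)=0\quad(n\ge1),\qquad D(n)\ge0\quad(0\le n\le1),\qquad
D(n)\ge\tfrac12|n|\,q(n)\quad(n\le0).
\label{eq:main}
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] On an open interval $I\supset[0,1]$, the functions $q$ and $\chi$ are both real analytic if and only if $q=0$ on $I$.
\item[(b)] If $q(0)>0$ and $D(0)=0$, then at least one of $q$ and $\chi$ is not differentiable at $n=0$.
\item[(c)] Suppose that $q(0)>0$ and that $D_s(0)\le s^a$ for some $a>0$ and all small $s$. Fix $r>0$. For every sufficiently small $s>0$ there is $c>0$ such that
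\[
[Z_s^n]\cdot\big[Z^n\langle e^{\sqrt sNR}\rangle\big]
\]
has at least $cN$ zeros in $|n|<r$ for all large $N$.
\end{itemize}
\end{theorem}

The last inequality in (\ref{eq:main}) has a simple origin. The term $nq$ in the RS response requires the weak field to make $\log Z_s$ fluctuate with variance $sNq$, as a linear function of the field would. By the flip symmetry, however, $\log Z_s$ is an even function of the field, and this allows only half of that variance. For $n>0$ the weight $Z_s^n$ can make up the difference by selecting one of two opposite states. For $n<0$, (\ref{eq:tangent}) forbids any such gain.

\subsection{Edwards--Anderson model}
The next result concerns RZs with no source. Take the EA model on the $d$-dimensional torus of side $L\ge3$. The couplings are independent, with a common symmetric law that has all exponential moments.

Let $Z_{\rm P}$ be the periodic partition function and $Z_{\rm A}$ the one that is antiperiodic in one direction. The thermal boundary condition \cite{WMK} in that direction has $Z_{\rm T}=Z_{\rm P}+Z_{\rm A}$. At $T=0$ this means $W_{\rm T}=\max(W_{\rm P},W_{\rm A})$. The domain-wall free energy is $A_L=[\,|W_{\rm P}-W_{\rm A}|\,]$.

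\begin{theorem}\label{th:stiff}
Let $0\le T<\infty$, and let $r_L$ be the distance from $y=0$ to the nearest zero of $\Xi_{\rm P}\Xi_{\rm T}$. There is a constant $C$, independent of $L$, such that
\begin{equation}
A_L\,\min(r_L,1,\beta)\le C(\log L)^2 .
\end{equation}
In particular, if $A_L\ge L^{\theta+o(1)}$ with $\theta>0$, then $r_L\le L^{-\theta+o(1)}$.
\end{theorem}

\subsection{Hierarchical lattices}
The diamond lattice $G_0$ is one bond between two terminals. The lattice $G_{k+1}$ consists of $b$ parallel branches, each made of two copies of $G_k$ in series. These are the lattices of \cite{OKNO}. Large deviations on hierarchical lattices were also studied in \cite{ABM}. Each cell communicates with the rest through two spins only, and the model is a standard example of a spin glass without RSB \cite{Gardner}.

We take standard Gaussian couplings and $T=0$. Here $\psi_N$ is normalized by the number of bonds $N_k=(2b)^k$.

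\begin{theorem}\label{th:hier}
\begin{itemize}
\item[(a)] For $b\ge5$ and large $k$, there is an RZ with $|y|\le Ck^2(4/b)^{k/2}$, either for free terminals or for terminals constrained to be equal.
\item[(b)] Let $b>256$ and let the terminals be free. No subsequential limit $\psi$ is three times differentiable at $y=0$. For every $r>0$ there is $c>0$ such that $|y|<r$ contains at least $cN_k$ RZs for all large $k$.
\end{itemize}
\end{theorem}

\subsection{Random-field systems}
On the torus with $N=L^d$ sites, let
\begin{equation}
H=-\sum_{\langle i,j\rangle}J_{ij}S_iS_j-\sum_ih_iS_i,\qquad h_i=\mu+\epsilon\eta_i,\quad\epsilon>0 .
\label{eq:rf}
\end{equation}
The RFIM is the case $J_{ij}=1$. Let $\Lambda_\ell=\{i:|i|_\infty<\ell\}$. For $\mu=0$, let $m_\ell$ be the averaged magnetization at the centre of $\Lambda_\ell$ with plus boundary spins. It decreases to the spontaneous magnetization $m$. One has $m>0$ when $d\ge3$ and $T,\epsilon$ are small \cite{Imbrie,BK}. For the absence of RSB in this model see \cite{Chat}.

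\begin{theorem}\label{th:rf}
Consider the Gaussian RFIM with $\mu=0$, in any dimension and for $0\le T<\infty$.
\begin{itemize}
\item[(a)] The one-sided curvatures $v_\pm=\lim_{y\to0^\pm}2\psi(y)/y^2$ exist, and
\begin{equation}
\epsilon^2m^2\le v_+-v_-\le4\pi\epsilon^2\sqrt m .
\end{equation}
Thus they differ if and only if $m>0$.
\item[(b)] If $m>0$, there are $c,C>0$ such that, whenever $r\ge C/L$, the number of RZs in $|y|<r$ lies between $cr^2N$ and $Cr^2N$.
\end{itemize}
\end{theorem}

Our last result goes in the opposite direction. At $T=0$, let $p_\ell$ be the probability that the central spin in the ground state of $\Lambda_\ell$ depends on the boundary spins.

\begin{theorem}\label{th:free}
Consider (\ref{eq:rf}) at $T=0$, with independent identically distributed couplings that have all exponential moments and are independent of the fields. Suppose that $\liminf_\ell\ell^dp_\ell=0$. Then some fixed disc $|y|<r$ contains no RZ for all large $L$. The limit $\psi$ is analytic in this disc, and the mean ground-state energy per spin is real analytic in the field parameters near $(\mu,\epsilon)$. For the two-dimensional RFIM these conclusions hold for every $\mu\in\mR$ and $\epsilon>0$.
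\end{theorem}

\section{Discussion}
\subsection{Link to replica symmetry breaking}
By Theorem~\ref{th:main}, a singularity of $q$ or $\chi$ in $[0,1]$ cannot distinguish RSB from droplets, because both scenarios have one. Its position is more informative. Suppose that $q(0)>0$ and that $q$ and $\chi$ are continuous at $0$. Then
\[
n_c=\sup\{n:D(n)>0\}
\]
lies in $[0,1]$ by (\ref{eq:main}). The function $D$ is not analytic at $n_c$, since it vanishes to the right of $n_c$ but in no neighbourhood of it. If $D(0)>0$, then $n_c>0$, as in Kondor's analysis. If replica symmetry holds for all $n\ge0$, then $n_c=0$. In this sense the droplet picture is the borderline case of an RSB transition in $n$.

The same caution applies to numerical studies of RZs. A positive stiffness exponent is expected in the low-temperature EA model for $d\ge3$ in both scenarios. By Theorem~\ref{th:stiff}, zeros must then drift to the origin for at least one of two boundary conditions. This is consistent with the cubic Cayley tree of \cite{OKN}. There a main branch is attached by a single bond, so the cost of reversing it stays bounded.

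\subsection{Scope of the results}
On $\mZ^d$, spin-glass order and stiffness are hypotheses. Theorem~\ref{th:main} does not say which of $q$ and $\chi$ is singular. Theorem~\ref{th:stiff} produces a zero, but not a positive density of zeros. We therefore do not prove that the zero-field $g$ of the EA model is singular at the origin.

Scaling suggests a singular term $|y|^{d/\theta}$, from droplets whose energy is of order $1/|y|$. Lemma~\ref{lem:two} can detect such a term only if it dominates $|y|^3$. This is why Theorem~\ref{th:hier}(b) needs large $b$. The value $256$ is not claimed to be optimal. Finally, Theorem~\ref{th:free} uses the exact locality of ground states and is restricted to $T=0$.

\section{Summary}
In a flip-symmetric Ising system at positive temperature, the RS relation between order parameter and response holds for $n\ge1$ and is incompatible with order at $n<0$. One of these two functions is therefore singular in $[0,1]$ in every ordered phase, and at $n=0$ if the phase is RS. A domain-wall energy growing as a power of the size forces RZs towards the origin for periodic or thermal boundary conditions. For Gaussian diamond-lattice spin glasses with many branches at $T=0$, and for the ordered Gaussian RFIM, the generating function itself is singular there. For the two-dimensional Gaussian RFIM at $T=0$ it is analytic there.

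\appendix
\section{Two lemmas on zeros}
We use Carath\'eodory's inequality. If $f=\sum_{k\ge1}a_kz^k$ is holomorphic in $|z|<r$ and ${\rm Re}f\le M$, then $|a_k|\le2Mr^{-k}$. The first lemma is a form of the Yang--Lee argument.

\begin{lemma}\label{lem:YL}
Let $X_j$ be real random variables with all exponential moments, let $V_j>0$, and put $u_j(z)=V_j^{-1}\log|[e^{zX_j}]|$. Suppose that $u_j\to v\le M$ on $(-r,r)$, and that $[e^{zX_j}]$ has $o(V_j)$ zeros in $|z|<r$. Then $v(x)=\sum_{k\ge1}a_kx^k$ on $(-r,r)$, with $|a_k|\le2Mr^{-k}$.
\end{lemma}
\begin{proof}
The $u_j$ are subharmonic and vanish at $0$. They satisfy $u_j(z)\le u_j({\rm Re}\,z)$. On the real interval they are convex, so they converge locally uniformly there. By \cite[Theorem~4.1.9]{Hor}, a subsequence converges in $L^1_{\rm loc}$ of the disc to a subharmonic function $u$ with $\limsup u_j\le u$ everywhere.

The Laplacian of $u_j$ is $2\pi/V_j$ times the counting measure of the zeros. Hence $u$ is harmonic. The inequality $u(z)\le v({\rm Re}\,z)$ holds almost everywhere, and so everywhere by continuity. Thus $u=v$ on the real interval. Apply Carath\'eodory's inequality to the holomorphic function with real part $u$ that vanishes at $0$.
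\end{proof}

\begin{lemma}\label{lem:Markov}
Let $f=\sum_{k\ge0}c_kx^k$ with $|c_k|\le Mr^{-k}$ and $M\ge2$. Suppose that $f$ is real and $|f|\le1$ on a closed interval $I\subset[-r/2,r/2]$ of length $r/2$. Then $|f^{(j)}|\le C\big((\log M)^2/r\big)^j$ on $I$ for $j=1,2$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
Cut the series after degree $k_0=\lceil\log_2M\rceil$. On $I$ the tail is at most $1$ in modulus, and its $j$th derivative is at most $C(k_0/r)^j$. The remaining polynomial is therefore bounded by $2$ on $I$. Markov's inequality states that $\max_I|P'|\le(2k_0^2/|I|)\max_I|P|$ for polynomials of degree at most $k_0$. Apply it $j$ times.
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\subsection{Bounds for one sample}
Fix $H$ and let $\mathbb E$ be the average over $\eta$ alone. Define
\[
X=\langle e^{\sqrt s\,\eta\cdot S}\rangle,\qquad
\Phi(n)=\frac1n\log\mathbb EX^n,\qquad
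\Gamma(F)=\log\Ave{e^{FNR}} .
\]
Then
\begin{equation}
e^{nsN\chi_N(n,s)/2}=[e^{n\Phi(n)}]_n,\qquad e^{FNq_N(n,F)}=[e^{\Gamma(F)}]_n .
\label{eq:avg}
\end{equation}
The function $\log X$ is convex and Lipschitz in $\eta$, so $\Phi$ is convex by (\ref{eq:chen}). By the flip symmetry, $X$ is even in $\eta$ and $X\ge1$. Also $\Phi$ is nondecreasing and $\Phi(1)=sN/2$. It follows that
\begin{equation}
0\le\chi_N(n,s)\le1\qquad(n\le1).
\label{eq:chi01}
\end{equation}

Since $\Gamma$ is convex and $\Gamma(0)=0$, we have $\Gamma(t)\le(t/F)\Gamma(F)$ for $0\le t\le F$. We always take $s\le F$. For an integer $k\ge2$, Gaussian integration and H\"older's inequality give
\[
\mathbb EX^k=e^{ksN/2}\Big\langle\prod_{a<b}e^{s\,S^a\cdot S^b}\Big\rangle
\le e^{ksN/2+\Gamma(k(k-1)s/2)},
\]
with equality for $k=2$. In particular $\Phi(2)=sN/2+\Gamma(s)/2$. Convexity of $\Phi$ now yields
\begin{align}
\Phi(n)&\ge\frac{sN}2+\frac{n-1}2\Gamma(s)&&(n\le1\text{ or }n\ge2),\label{eq:B1}\\
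\Phi(n)&\le\frac{sN}2+\frac{(n-1)s}{2F}\Gamma(F)&&(1\le n\le k,\ \ k(k-1)s\le2F),\label{eq:B2}\\
\Phi(n)&\ge\frac{sN}2+\frac{3-n}2\Gamma(s)-\frac{(2-n)s}{F}\Gamma(F)&&(1<n<2,\ \ 3s\le F).\label{eq:B3}
\end{align}
The last line comes from $\Phi(n)\ge(3-n)\Phi(2)-(2-n)\Phi(3)$.

For $n<0$ we improve (\ref{eq:B1}). An even function has no linear term in its Hermite expansion. The Gaussian Poincar\'e inequality therefore holds with constant $1/2$:
\[
\Var_\eta\log X\le\tfrac12\mathbb E|\nabla\log X|^2=\tfrac12sN\,\mathbb E\Ave{R}_\eta .
\]
Here $\Ave{\cdots}_\eta$ is the thermal average in the field. By Jensen's inequality and $X\ge1$,
\[
FN\,\mathbb E\Ave{R}_\eta\le\mathbb E\log\Ave{e^{FNR}}_\eta
\le\log\mathbb E\big\langle e^{FNR+\sqrt s\,\eta\cdot(S^1+S^2)}\big\rangle\le\Gamma(F)+2sN .
\]
For $n<0$, (\ref{eq:tangent}) reads $n\Phi(n)\le n\Phi(0)+\frac12n^2\Var_\eta\log X$. Bounding $\Phi(0)$ by (\ref{eq:B1}), we obtain
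\begin{equation}
n\Phi(n)\le\frac{nsN}2+\frac{|n|s}{2F}\Big(1+\frac{|n|}2\Big)\Gamma(F)+\frac{n^2s^2N}{2F}.
\label{eq:B4}
\end{equation}

\subsection{Average over samples}
Jensen's inequality gives $[e^{\lambda\Gamma}]_n\le[e^\Gamma]_n^\lambda$ for $0\le\lambda\le1$, and the reverse inequality for $\lambda\le0$ or $\lambda\ge1$. Insert (\ref{eq:B4}), (\ref{eq:B1}) and (\ref{eq:B2}) into (\ref{eq:avg}). If $s/F$ is small enough, uniformly for bounded $n$, we get
\begin{align}
\chi_N(n,s)&\ge1-(1+|n|/2)\,q_N(n,F)-|n|s/F&&(n\le0),\label{eq:C1}\\
\chi_N(n,s)&\ge1-(1-n)\,q_N(n,F)&&(0\le n\le1),\label{eq:C2}\\
\chi_N(n,s)&\le1+(n-1)\,q_N(n,F)&&(n\ge1),\label{eq:C3}\\
\chi_N(n,s)&\ge1+(n-1)\,q_N(n,s)&&(n\ge2).\label{eq:C4}
\end{align}
The case $n=0$ follows by continuity at finite $N$.

For $1<n<2$, put $\alpha=n(3-n)/2>1$ and $\gamma=n(2-n)s/F$. Take $s/F$ so small that $\alpha\ge1+\gamma$. The inequalities of Jensen and H\"older give
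\[
[e^{\Gamma(s)}]_n^{\alpha}\le[e^{\alpha\Gamma(s)/(1+\gamma)}]_n^{1+\gamma}
\le[e^{\alpha\Gamma(s)-\gamma\Gamma(F)}]_n\,[e^{\Gamma(F)}]_n^{\gamma}.
\]
Together with (\ref{eq:B3}), this shows
\begin{equation}
\chi_N(n,s)\ge1+(3-n)\,q_N(n,s)-2(2-n)\,q_N(n,F).
\label{eq:C5}
\end{equation}
Let $N\to\infty$, then $s\to0$, then $F\to0$ in (\ref{eq:C1})--(\ref{eq:C5}). This proves (\ref{eq:main}).

\subsection{Consequences}
(a) If $q$ and $\chi$ are analytic on $I$, so is $D$. Since $D$ vanishes for $n\ge1$, it vanishes on $I$. By (\ref{eq:main}), $q$ vanishes on the negative part of $I$, and hence on $I$. Conversely, if $q=0$ on $I$, then (\ref{eq:main}) and (\ref{eq:chi01}) give $\chi=1$ on $I$.

(b) Suppose that both functions are differentiable at $0$. Since $D\ge0=D(0)$, we have $D'(0)=0$. But $D(n)/|n|\ge q(n)/2\to q(0)/2>0$ as $n\uparrow0$, a contradiction.

(c) We may assume $r\le1$. Suppose the claim fails. Then there is a sequence $s\to0$ such that, for each of its members, both factors have $o(N)$ zeros in the disc along some subsequence of sizes. Up to a positive constant, the second factor is the moment generating function of $\log Z$ under a reweighted law.

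Lemma~\ref{lem:YL} shows that $g(n,s)$ and $\widetilde g(n,\sqrt s)$ are power series in $n$ with coefficients at most $Cr^{-k}$, where $C$ does not depend on $s$. Letting $s\to0$ gives the same bound for $g(n)$. Hence $\chi(n,s)$ and $q(n,\sqrt s)$ are power series with coefficients at most $C's^{-1}r^{-k}$. This includes the value $\chi(0,s)$, because derivatives of convex functions converge wherever the limit is differentiable.

Both functions lie in $[0,1]$ on $[-r/4,r/4]$. Put $\lambda=\log(1/s)$. By Lemma~\ref{lem:Markov}, their first and second derivatives there are $O(\lambda^2)$ and $O(\lambda^4)$. For $t=\lambda^{-5}$ this gives
\[
D_s(t)+D_s(-t)-2D_s(0)=O(t^2\lambda^4)=o(t).
\]
On the other hand, (\ref{eq:C1}) and (\ref{eq:C2}) with $F=\sqrt s$ bound the left side below by
\[
\tfrac12t\,q(-t,\sqrt s)-t\sqrt s-2s^a\ \ge\ \tfrac12t\,q(0)-o(t).
\]
Here we used $q(0,\sqrt s)\ge q(0)$ and $t\lambda^2\to0$. This contradicts $q(0)>0$. \qed

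\section{Proof of Theorem \ref{th:stiff}}
Put $r=\min(r_L,1,\beta)$. For both boundary conditions, $|W|\le\sum|J_{ij}|+T(N+1)\log2$. Hence $\log|\Xi(y)|\le MN$ for $|y|\le1$, with a constant $M\ge1$. The function
\[
f(y)=\log\Xi_{\rm T}(y)-\log\Xi_{\rm P}(y),\qquad f(0)=0,
\]
is holomorphic in $|y|<r$. By Carath\'eodory's inequality its coefficients are at most $4MNr^{-k}$.

Because the couplings are symmetric, $Z_{\rm P}$ and $Z_{\rm A}$ have the same law. For $0\le n\le1$,
\[
Z_{\rm P}^n\le(Z_{\rm P}+Z_{\rm A})^n\le Z_{\rm P}^n+Z_{\rm A}^n .
\]
The corresponding inequalities at $T=0$ hold for every $y\ge0$. Therefore $0\le f\le\log2$ on $[0,r/2]$. At the endpoint,
\[
f'(0)=[W_{\rm T}-W_{\rm P}]\ge[\max(W_{\rm P},W_{\rm A})]-[W_{\rm P}]=A_L/2 .
\]
Lemma~\ref{lem:Markov} gives $A_L\le2C(\log 4MN)^2/r$. \qed

\section{Proof of Theorem \ref{th:hier}}
For terminal spins $S,S'$, write the maximum of $-H$ on $G_k$ as $U_k+K_kSS'$. Maximizing over the middle spins gives the usual recursion
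\begin{equation}
K_{k+1}=\sum_{j=1}^b{\rm sgn}(K^{(j)}K'^{(j)})\min(|K^{(j)}|,|K'^{(j)}|),
\end{equation}
with $2b$ independent copies of $K_k$ on the right.

We claim that $K_k$ has an even log-concave density $p$. This holds for $k=0$. If it holds for $k$, then $P(x)={\rm Prob}(|K_k|>x)$ is log-concave and nonincreasing on $x\ge0$. Each summand has density $2p(x)P(|x|)$, which is even and log-concave. Convolution preserves both properties.

Log-concavity also gives $P(x)^2\ge P(0)P(2x)=P(2x)$. So the minimum of two copies of $|K_k|$ stochastically dominates $|K_k|/2$. With $\sigma_k^2=[K_k^2]$ we obtain
\begin{equation}
\sigma_k^2\ge(b/4)^k .
\label{eq:sigma}
\end{equation}

(a) Reversing all couplings at one terminal shows that $U_k+K_k$ and $U_k-K_k$ have the same law. The first is $W$ for equal terminals, and their maximum is $W$ for free terminals. The proof of Theorem~\ref{th:stiff} applies with $A_L$ replaced by $2[|K_k|]$ and $\log N=O(k)$. An even log-concave law satisfies $[K_k^2]\le2[|K_k|]^2$. Hence (\ref{eq:sigma}) proves the claim.

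(b) The lattice $G_{k+j}$ is $G_j$ with each of its $N_j$ bonds replaced by a copy of $G_k$. Let $W^+$ be the maximum of $-H$ when all sites of $G_j$ carry $+1$. Let $W^-$ be the maximum when they carry opposite signs on the two classes of the bipartite graph $G_j$. Both are convex in the couplings. Summing over the independent copies,
\[
W^\pm=\sum(U_k\pm K_k)\le W\le\sum(U_k+|K_k|).
\]
Thus $\Var\Delta=N_j\sigma_k^2$ and $[W-\overline W]\le N_j\sigma_k$. By Lemma~\ref{lem:two}, every limit $\psi$ satisfies
\[
\psi(y)-\psi(-y)\ge N_k^{-1}\big(\tfrac12y^2\sigma_k^2-2y\sigma_k\big)\qquad(y\ge0,\ k\ge0).
\]
Take $y_k=6/\sigma_k$, which tends to zero. Then
\[
\frac{\psi(y_k)-\psi(-y_k)}{y_k^3}\ge\frac{\sigma_k^3}{36N_k}\ge\frac1{36}\Big(\frac{\sqrt b}{16}\Big)^k\longrightarrow\infty .
\]
Gaussian concentration gives $0\le\psi_N(y)\le y^2/2$, so $\psi'(0)=0$. A third derivative at $0$ would keep the ratio bounded. This proves the first assertion.

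If some disc contained $o(N_k)$ zeros along a subsequence, Lemma~\ref{lem:YL} would produce an analytic limit along a further subsequence. This proves the second. \qed

\section{Proof of Theorem \ref{th:rf}}
We compare plus and minus boundary conditions, as in the argument of Aizenman and Wehr \cite{AW}. For $\ell\le L$, choose in each direction at most $2L/\ell$ coordinate hyperplanes, with consecutive ones at most $\ell$ apart. Their union $\mathcal G$ has at most $2dN/\ell$ sites. Define $W^\pm$ and $\Ave{\cdots}^\pm$ by fixing all spins on $\mathcal G$ to $\pm1$. Then
\[
W^\pm\le W\le W^\pm+\sum_{i\in\mathcal G}(4d+2\epsilon|\eta_i|+T\log2).
\]
Hence $[W-\overline W]\le c_0N/\ell$, where $c_0$ depends only on $d$, $\epsilon$ and $T$.

The cell of a site $i\notin\mathcal G$ is a box contained in $i+\Lambda_\ell$. Ferromagnetic monotonicity and the symmetry of the field therefore give $[\partial\Delta/\partial\eta_i]=\epsilon[\Ave{S_i}^+]\ge\epsilon m_\ell$ for every $i$. Projecting $\Delta$ on the linear functions of $\eta$ gives $\Var\Delta\ge N\epsilon^2m_\ell^2$. By Lemma~\ref{lem:two},
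\begin{equation}
\psi_N(y)-\psi_N(-y)\ge\tfrac12\epsilon^2m^2y^2-2c_0y/\ell\qquad(y\ge0).
\label{eq:odd}
\end{equation}
Gaussian concentration gives $0\le\psi_N(y)\le\epsilon^2y^2/2$.

(a) By (\ref{eq:chen}), $\psi(y)/y$ is convex, with value $0$ at the origin. So $v_\pm$ exist and lie in $[0,\epsilon^2]$. Taking $\ell=L\to\infty$ in (\ref{eq:odd}) proves the lower bound.

For the upper bound, let $L$ be a multiple of $\ell$ and use the grid of period $\ell$. Then $W^+$ is a sum of independent identically distributed terms, one for each period cell. Its centred generating function per site is $v_\ell y^2/2+O(y^3)$ for some $v_\ell$, uniformly in $L$.

Put $Y=W-W^+$ and $\delta_i=\Ave{S_i}^+-\Ave{S_i}^-\in[0,2]$. By monotonicity, $|\nabla Y|^2\le2\epsilon^2\sum_i\delta_i$. This sum also splits into independent bounded terms. Its mean is $2N\overline m_\ell$, where $\overline m_\ell$ is the average of $[\Ave{S_i}^+]$ over a period cell. As $\ell\to\infty$, most sites are far from $\mathcal G$, so $\overline m_\ell\to m$. The Maurey--Pisier inequality \cite{Pisier} states that $[e^{y(Y-[Y])}]\le[e^{\pi^2y^2|\nabla Y|^2/8}]$. It gives, uniformly in $L$,
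\[
\frac1N\log[e^{y(Y-[Y])}]\le\tfrac12\pi^2\epsilon^2\overline m_\ell\,y^2+O(y^4).
\]

Apply H\"older's inequality with exponents $1/\alpha$ and $1/(1-\alpha)$ to $W=W^++Y$. This gives
\[
v_\pm\le\frac{v_\ell}{\alpha}+\frac{\pi^2\epsilon^2\overline m_\ell}{1-\alpha}.
\]
The decomposition $W^+=W-Y$ gives the same bound with $v_\pm$ and $v_\ell$ exchanged. Optimizing over $\alpha$, we find $|\sqrt{v_\pm}-\sqrt{v_\ell}|\le\pi\epsilon\sqrt{\overline m_\ell}$. Hence $\sqrt{v_+}-\sqrt{v_-}\le2\pi\epsilon\sqrt m$. Multiply by $\sqrt{v_+}+\sqrt{v_-}\le2\epsilon$.

(b) The upper bound follows from Jensen's formula and $|[e^{y(W-[W])}]|\le e^{N\epsilon^2|y|^2/2}$. If the lower bound failed for all $c$ and $C$, there would be a sequence of pairs $(L,r)$ with $rL\to\infty$ and $o(r^2N)$ zeros in $|y|<r$. Along a subsequence, the convex functions $\psi_N(rx)/r^2$ converge to a function $v$ with $0\le v(x)\le\epsilon^2x^2/2$.

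Lemma~\ref{lem:YL}, with $X=r(W-[W])$ and $V=r^2N$, shows that $v$ is analytic at $0$. So $v(x)-v(-x)=O(x^3)$. But (\ref{eq:odd}) with $\ell=L$ gives $v(x)-v(-x)\ge\epsilon^2m^2x^2/2$ for $x\ge0$, a contradiction. \qed

\section{Proof of Theorem \ref{th:free}}
We use a polymer expansion in the disorder. A change of the field parameters is treated as a change of density, as in Kesten's proof of analyticity in subcritical percolation \cite{Kesten}.

\subsection{Local form of the ground-state energy}
Almost surely the ground state of every region is unique for every boundary condition. Fix $\ell$, to be chosen below, and let $L$ be large. Cut each coordinate circle into intervals of lengths between $\ell+1$ and $2\ell+2$, and call their products blocks. Two blocks are adjacent if they touch, even at a corner. For a set $X$ of blocks, let $X^+$ be $X$ together with all adjacent blocks.

Assign to each site its field and its $d$ forward bonds. Then $W=\sum_BW_B$, where $W_B$ collects the terms of $-H$ assigned to the block $B$, evaluated in the ground state. We have $|W_B|\le a_B$, the sum of the corresponding $|h_i|$ and $|J_{ij}|$.

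Call $B$ \emph{good} if, for each site $i$ within distance one of $B$, the ground state of $i+\Lambda_\ell$ has the same $S_i$ for all boundary spins. This event depends only on the disorder in $B^+$. It fails with probability at most $(2\ell+4)^dp_\ell$. The variable $U_B=W_B1_{\{B\text{ good}\}}$ also depends only on the disorder in $B^+$.

For a connected set $\mathcal C$ of blocks, let $1_{\mathcal C}$ indicate that $\mathcal C$ is a connected component of the bad blocks. On this event the surrounding blocks are good, and their spins determine the ground state inside $\mathcal C$. Hence
\[
f_{\mathcal C}=1_{\mathcal C}\Big(\exp\Big(y\sum_{B\in\mathcal C}W_B\Big)-1\Big)
\]
depends only on the disorder in $\mathcal C^{++}$. It satisfies $|f_{\mathcal C}|\le\prod_{B\in\mathcal C}t_B$, where $t_B=1_{\{B\text{ bad}\}}e^{|y|a_B}$.

\subsection{Polymer expansion}
Let $\lambda_B$ be the ratio of the Gaussian densities of the fields in $B$ with parameters $(\mu',\epsilon')$ and $(\mu,\epsilon)$. We allow complex $(\mu',\epsilon')$ near $(\mu,\epsilon)$. With $f_B=\lambda_Be^{yU_B}-1$,
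\[
\Xi(y;\mu',\epsilon')=\Big[\prod_B(1+f_B)\prod_{\mathcal C}(1+f_{\mathcal C})\Big].
\]
Expand the products. A nonzero term is specified by the set $\mathcal S$ of chosen blocks and the union $\mathcal Y$ of the chosen sets $\mathcal C$, since those sets must be the components of $\mathcal Y$. Its average factorizes over the connected components of $(\mathcal S\cup\mathcal Y)^{++}$.

Thus $\Xi$ is a polymer partition function. The polymers are connected sets $X$ of blocks, and two are compatible if they are disjoint and not adjacent. The weight $w(X)$ is the sum of the averages of the terms with $(\mathcal S\cup\mathcal Y)^{++}=X$.

Put $\kappa=5^d$. The blocks can be coloured with $\kappa$ colours so that blocks of one colour have disjoint sets $B^+$. Let $\zeta$ be the largest $L^{2\kappa}$ norm of any $f_B$ or $t_B$. H\"older's inequality and independence bound each term by $\zeta^{|\mathcal S|+|\mathcal Y|}$. There are at most $4^{|X|}$ terms in $w(X)$, and each has $|\mathcal S|+|\mathcal Y|\ge|X|/\kappa$. For $\zeta\le1$ we get
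\[
|w(X)|\le(4\zeta^{1/\kappa})^{|X|}.
\]

As $(y,\mu',\epsilon')\to(0,\mu,\epsilon)$, the norm of $f_B$ tends to $0$ and that of $t_B$ tends to ${\rm Prob}(B\text{ bad})^{1/(2\kappa)}$. By choosing first $\ell$ and then a complex polydisc about $(0,\mu,\epsilon)$, we can make $\zeta$ as small as we like, uniformly in $L$. At most $(3^de)^k$ polymers of size $k$ contain a given block. For small $\zeta$, every polymer $X$ therefore satisfies
\[
\sum_{X'\text{ incompatible with }X}|w(X')|\,e^{|X'|}\le|X| .
\]
Under this condition the theorem of Koteck\'y and Preiss \cite{KP} states that $\Xi\ne0$, and that the cluster expansion of $\log\Xi$ is bounded in modulus by the number of blocks.

So $N^{-1}\log\Xi$ is holomorphic and bounded on the polydisc, uniformly in $L$. It converges for real parameters, and by Vitali's theorem it converges to a holomorphic function. Minus the $y$-derivative of the limit at $y=0$ is the mean ground-state energy per spin.

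\subsection{Two dimensions}
For the two-dimensional Gaussian RFIM, the averaged difference between the central magnetizations with plus and minus boundary spins at distance $\ell$ is at most $Ce^{-c\ell}$. This holds for all $T\ge0$, $\mu\in\mR$ and $\epsilon>0$ \cite[Theorem~1.1]{AHP}; see also \cite{DX}. At $T=0$, monotonicity shows that half of this difference equals $p_\ell$. The hypothesis of the theorem is therefore satisfied. \qed

\end{document}
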